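\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ang}[1]{\left\langle #1\right\rangle}
\title{On the shortest valid confidence interval\\ for groups of unequal sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ normal observations with mean $\theta$ fall into $m$ independent groups, each with an arbitrary unknown covariance matrix. Among all confidence sets that keep the level $1-\alpha$ in this model, which has the smallest expected length when the observations happen to be $iid$? We give an exact, finite-sample answer for groups of unequal sizes. It is the interval between the two roots of a quadratic in $\theta$, whose weights depend only on $\alpha$ and the sizes, and it reduces to the $t$-based interval when the sizes are equal. The result holds whenever no group contains more than a fraction $(z^2-3)/(20z^2)$ of the sample, where $z=z_{1-\alpha/2}$. This condition is sharp up to a constant factor at every level. The result also holds for a small number of groups of similar sizes, and for every design once $\alpha$ is small enough. To second order, the optimal length is that of a $t$-based interval with $n^2/\sum n_i^2$ equal groups. The main step extends the Bakirov--Sz\'ekely theorem to a situation without symmetry between the groups.
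\end{abstract}

\section{Introduction}\label{sec:intro}

We study confidence intervals for a mean $\theta$ based on independent groups
\begin{equation}\label{eq:model}
X_i\sim N_{n_i}(\theta\one,\Sigma_i),\qquad i=1,\dots,m,
\end{equation}
where the positive definite matrices $\Sigma_i$ are unknown and unrelated. Write $n=\sum n_i$ and $w_i=n_i/n$, and let $\overline X_i$ be the mean of group $i$. A confidence set is \emph{valid} if it covers $\theta$ with probability at least $1-\alpha$ for all $\theta,\Sigma_1,\dots,\Sigma_m$.

The traditional $t$-based interval from all $n$ observations is not valid. The usual remedy is the interval built from the group means,
\begin{equation}\label{eq:m-case}
\frac1m\sum_{i=1}^m\overline X_i\ \pm\ t_{m-1,1-\alpha/2}\frac{S_m}{\sqrt m},
\end{equation}
where $S_m^2$ is the sample variance of the $\overline X_i$. For equal sizes, Zhang and Fang \cite{ZF} measured the cost of this remedy by the expected length under $iid$ sampling, and proved that it decreases with $m$. They left two questions open: whether (\ref{eq:m-case}) is optimal, and what to do when the sizes are unequal. We treat both as one problem:
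\begin{equation}\label{eq:problem}
\text{minimize}\quad \mathcal L_\sigma(C)=\sup_\theta\E_{\theta,\sigma^2I}|C|\quad\text{over all valid confidence sets } C.
\end{equation}
Here $|C|$ is Lebesgue measure. A competitor may use all $n$ observations, and even the value of $\sigma$. It need not be an interval, equivariant or unbiased.

The closest earlier results concern validity. Bakirov and Sz\'ekely \cite{BS,Sz} found the worst case of Student's statistic over unequal variances. As stated in \cite[Theorem 1]{IM}, their result implies that (\ref{eq:m-case}) is valid for all $m\ge2$ and all
\[
\alpha\le\alpha_*=2\Phi(-\sqrt3)\approx0.083 .
\]
Ibragimov and M\"uller \cite{IM} also showed that the $t$-test is the best scale invariant test against alternatives in which the group means have \emph{equal} variances. This corresponds to equal sizes. For unequal sizes, (\ref{eq:m-case}) is inefficient even to first order. For general designs, P\"otscher and Preinerstorfer \cite{PP} establish valid critical values for given robust statistics, and Hansen \cite{Ha} bounds the coverage of jackknife intervals. Neither gives a shortest interval.

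There is also work on optimality. He and Lam \cite{HL} find optimal unbiased intervals for unequal batches when the covariance is known up to a scalar. Wang and Liu \cite{WL} prove optimality within a restricted class in the Behrens--Fisher problem. Elliott, M\"uller and Watson \cite{EMW} obtain nearly optimal tests by approximating a least favorable distribution numerically. To our knowledge, no exact solution of (\ref{eq:problem}) has been given for unequal sizes.

We show that, under explicit conditions, the least favorable distribution is a single covariance structure. The lower bound then follows from classical ideas of Pratt \cite{Pr} and of Lehmann and Stein \cite{LS}. The difficulty is to prove that the resulting interval is valid under every other covariance structure. Like \cite{BS}, we use an integral formula for the error probability and examine the variances that maximize it. In our problem symmetry does not identify the maximizer, so we must locate it and prove that it is unique.

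Section \ref{sec:main} states the theorems and the lemmas behind them, and Section \ref{sec:proofs} proves them. Section \ref{sec:ext} gives extensions, Section \ref{sec:num} evaluates the conditions numerically, and Section \ref{sec:disc} discusses what remains open.

\section{Main Theorems}\label{sec:main}

Number the groups so that $w_1\ge\dots\ge w_m$, and put
\[
z=z_{1-\alpha/2},\qquad t=t_{m-1,1-\alpha/2},\qquad R_m=\frac{mt^2}{m-1+t^2}.
\]
For $p\in(0,1)^m$, let $Q_p(\xi)=(\sum w_i\xi_i)^2-\sum p_iw_i\xi_i^2$ and
\[
C_p=\{\theta:\ Q_p(\overline X_1-\theta,\dots,\overline X_m-\theta)\le0\}.
\]
With $\overline X=\sum w_i\overline X_i$, $\nu=\sum w_i(1-p_i)$ and $\hat\theta=\nu^{-1}\sum w_i(1-p_i)\overline X_i$, this is the interval
\begin{equation}\label{eq:interval}
C_p=\hat\theta\pm\nu^{-1/2}\Big\{\sum_ip_iw_i(\overline X_i-\hat\theta)^2-(\overline X-\hat\theta)^2\Big\}^{1/2}.
\end{equation}
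It always contains $\overline X$. We associate with it the equicorrelated model
\begin{equation}\label{eq:lf}
\Sigma_i=\sigma^2\Big(I+\frac{\phi_i}{n_i}\one\one^T\Big),\qquad\phi_i=\frac{p_i}{1-p_i}.
\end{equation}
Let $\lambda_1,\dots,\lambda_{m-1}$ be the eigenvalues of the compression of $\operatorname{diag}(\phi_i)$ to the hyperplane orthogonal to $u=(\sqrt{w_i})_i$, and let $\mu_j=\lambda_j/(1+\lambda_j)$. Throughout, $Z_0,Z_1,\dots$ are $iid$ $N(0,1)$.

\begin{Prop}\label{prop}
Under (\ref{eq:lf}), $C_p$ misses $\theta$ with probability $A(p)=\PP(Z_0^2>\sum_j\lambda_jZ_j^2)$. Its expected length under $iid$ sampling is
\begin{equation}\label{eq:length}
\mathcal L_\sigma(C_p)=\frac{2\sigma}{\sqrt{n\nu}}\ \E\Big(\sum_j\mu_jZ_j^2\Big)^{1/2}.
\end{equation}
If $A(p)=\alpha$, and $C$ has coverage at least $1-\alpha$ under (\ref{eq:lf}) for all $\theta$, then $\mathcal L_\sigma(C)\ge\mathcal L_\sigma(C_p)$. For translation equivariant $C$, equality forces $C=C_p$ up to a null set.
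\end{Prop}

Call $p$ \emph{least favorable} if $A(p)=\alpha$ and $C_p$ is valid. Then $C_p$ solves (\ref{eq:problem}) for every $\sigma$ at once.

Two cases follow directly from the Bakirov--Sz\'ekely theorem when $\alpha\le\alpha_*$. For equal sizes, take $p_i=R_m/m$. For two groups of any sizes, take $1-p_1=(2-R_2)w_2$ and $1-p_2=(2-R_2)w_1$. In both cases $C_p$ is (\ref{eq:m-case}), and the group means have equal variances under (\ref{eq:lf}). So (\ref{eq:m-case}) is optimal. For equal sizes, (\ref{eq:lf}) belongs to the model of \cite{ZF}, and this answers their first question. Our main result concerns the second.

\begin{theorem}\label{thm:main}
Let $m\ge3$, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] no group is large: $\displaystyle w_1\le\frac1{20}\Big(1-\frac3{z^2}\Big)$;
\item[(b)] the sizes are similar: $R_m>3$ and $\displaystyle w_1-w_m\le\frac2{5m}\Big(1-\frac3{R_m}\Big)$;
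\item[(c)] the confidence level is high: $t^2\ge20m/w_m$.
\end{enumerate}
Then there is exactly one least favorable vector $p$. The interval (\ref{eq:interval}) is valid, and
\[
\mathcal L_\sigma(C_p)\le\mathcal L_\sigma(C)
\]
for every valid confidence set $C$ and every $\sigma>0$. Up to null sets, it is the only translation equivariant valid set with this property.
\end{theorem}

Condition (a) places no restriction on the ratios of the sizes. The vector $p$ depends only on $w$ and $\alpha$, and Lemma \ref{lm:exist} below gives $m$ equations for it in terms of one-dimensional integrals. The next theorem describes the minimal length.

\begin{theorem}\label{thm:length}
Fix $\alpha<\alpha_*$ and let $S_2=\sum w_i^2$. As $w_1\to0$, uniformly over designs,
\[
\min_{C\ \mathrm{valid}}\mathcal L_\sigma(C)=\frac{2z\sigma}{\sqrt n}\Big\{1+\frac{z^2}4S_2+O(w_1S_2)\Big\}.
\]
\end{theorem}

Thus, to second order, unequal groups cost as much as $1/S_2$ equal groups. One might hope that Theorem \ref{thm:main} holds without any condition on the sizes. It does not.

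\begin{theorem}\label{thm:sharp}
Let $l\ge4$ satisfy $(1-4/l)R_l<3$. For all large $N$, the design with $l$ groups of size $N$ and two groups of size one has no least favorable vector. Consequently, for every $\alpha<\alpha_*$, Theorem \ref{thm:main} becomes false if $20$ is replaced by $3$ in (a). For $\alpha\ge\alpha_*$, no upper bound on $w_1$ guarantees a least favorable vector.
\end{theorem}

The proof of Theorem \ref{thm:main} rests on four lemmas, for which we need some notation. Fix $a_1,\dots,a_m>0$ with $\sum a_i>1$, and let
\[
\mathcal K=\Big\{q\in[0,1)^m:\ \sum a_iq_i=1\Big\}.
\]
For $q\in\mathcal K$, with $\phi_i=q_i/(1-q_i)$, put
\[
F(q)=\PP\Big\{\Big(\sum\sqrt{a_i\phi_i}\,Z_i\Big)^2>\sum\phi_iZ_i^2\Big\}.
\]
The following quantities all depend on $q$:
\begin{gather*}
P=\sum q_i,\qquad x=\min q_i,\qquad y=\max q_i,\qquad\Delta=y-x,\\
\beta_i=\frac{a_i(1-q_i)}{\sum_ja_jq_j(1-q_j)},\qquad k_i(r)=\frac1{1+rq_i},\qquad h(r)=\sum\beta_iq_ik_i(r).
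\end{gather*}
Write $k_x=1/(1+rx)$ and $k_y=1/(1+ry)$. Since $\sum\beta_iq_i=1$, we have $k_y\le h\le k_x$. If $q$ has at least three positive coordinates, as it does when $P>2$, define
\[
\ang f=\int_0^\infty f(r)\Big(\frac{\prod_ik_i(r)}{r\,h(r)}\Big)^{1/2}dr,\qquad
\Lambda_i=\frac{\ang{k_i}}{\beta_i}-\ang{\frac{q_ik_i(1+k_i)}h}.
\]
Call such a point \emph{critical} if $\Lambda_j\ge\Lambda_i$ for all $i,j$ with $q_i>0$.

\begin{lemma}\label{lm:reduce}
Let $p\in(0,1)^m$ and $a_i=w_i/p_i$. Then $p\in\mathcal K$ and $F(p)=A(p)$. The error probabilities of $C_p$ in model (\ref{eq:model}) are exactly the values of $F$ at the points of $\mathcal K$ with positive coordinates. If all $a_i<1$ and $P>2$ throughout $\mathcal K$, then $F$ attains its maximum at a critical point.
\end{lemma}

\begin{lemma}\label{lm:pair}
Let $q$ be critical and $q_i=y$. Then $\beta_i\le1/P$ and, for every $j$,
\begin{equation}\label{eq:pair}
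\frac{a_i(1-y)}{a_j(1-q_j)}=\frac{\beta_i}{\beta_j}\ge1-\frac{3(y-q_j)}P .
\end{equation}
\end{lemma}

\begin{lemma}\label{lm:unique}
Let $c,\delta>0$ and $x_0<1$ satisfy
\begin{equation}\label{eq:budget}
c(1-4\delta)\ge2,\qquad\frac{3(1-x_0)}c+\frac{25}2\delta\le1 .
\end{equation}
Let $p\ne q$ be critical points, both with $P\ge c$, $\Delta\le\delta c$ and $x\ge x_0$. If all $p_i>0$, then $F(q)<F(p)$.
\end{lemma}

\begin{lemma}\label{lm:exist}
Let $b_0=(m-1)/(mt^2)$. Consider the equations
\begin{equation}\label{eq:system}
A(p)=\alpha,\qquad\Lambda_1=\dots=\Lambda_m,
\end{equation}
where the $\Lambda_i$ are evaluated at $q=p$ with $a_i=w_i/p_i$. Write $b_i=a_i-w_i$.
\begin{enumerate}
\item[(i)] If $w_1+b_0\le1/3$, there is a solution with $a_i\le a_1\le w_1+b_0$ and $b_1\le b_i\le b_1/(1-3w_1)$ for all $i$.
\item[(ii)] If $m\ge3$ and (c) holds, there is a solution for which all $a_i<1$, and $x\ge9/10$ throughout $\mathcal K$.
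\end{enumerate}
\end{lemma}

\section{Proofs}\label{sec:proofs}

We begin with the lower bound.

\begin{proof}[Proof of Proposition \ref{prop}]
Let $D=\operatorname{diag}(1+\phi_i)$ and $B=D^{1/2}(I-uu^T)D^{1/2}$. Define $Y$ by $(D^{1/2}Y)_i=\sqrt{n_i}(\overline X_i-\theta)/\sigma$. Then
\[
nQ_p/\sigma^2=|Y|^2-Y^TBY .
\]
The kernel of $B$ is spanned by $D^{-1/2}u$, and its other eigenvalues are the $1+\lambda_j$. In an orthonormal eigenbasis, the form is therefore $\tilde Y_0^2-\sum\lambda_j\tilde Y_j^2$. Here $\tilde Y_0=\sqrt{n\nu}(\hat\theta-\theta)/\sigma$, and the other coordinates do not involve $\theta$.

Under (\ref{eq:lf}), $Y$ is standard normal, which gives $A(p)$. Under $iid$ sampling, $Y\sim N(0,D^{-1})$. Since $BD^{-1}B=B$, the $\tilde Y_j$ with $j\ge1$ are then independent with variances $1/(1+\lambda_j)$. This gives (\ref{eq:length}).

Let $f_\theta$ and $g_\theta$ be the densities of the full sample under $iid$ sampling and under (\ref{eq:lf}), and let $\bar f=\int f_\theta\,d\theta$. In both models the within-group residuals are independent of the group means and have the same law. Hence $g_\theta/\bar f$ is a constant times $\exp\{-nQ_p/(2\sigma^2)\}$, and $C_p=\{\theta:g_\theta\ge\tau\bar f\}$ for some constant $\tau>0$.

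For any translation equivariant set $C$, Fubini's theorem gives $\mathcal L_\sigma(C)=\int_{\{0\in C\}}\bar f$. If $A(p)=\alpha$, it follows that
\[
\tau\mathcal L_\sigma(C_p)=1-\alpha-\int(g_0-\tau\bar f)_+ .
\]
For general $C$, put
\[
\psi(X)=\frac1{2J}\int_{-J}^J1\{s\in C(X+s\one)\}\,ds,\qquad\bar f_K=\int_{-K}^Kf_\theta\,d\theta .
\]
Then $0\le\psi\le1$, $\int\psi g_0\ge1-\alpha$ and $\int\psi\bar f_K\le(1+K/J)\mathcal L_\sigma(C)$. Therefore
\[
\tau(1+K/J)\mathcal L_\sigma(C)\ge1-\alpha-\int(g_0-\tau\bar f_K)_+ .
\]
Let $J\to\infty$ and then $K\to\infty$. The equality case for equivariant sets is the uniqueness part of the Neyman--Pearson lemma, because $\{Q_p=0\}$ is a null set.
\end{proof}

Next we prove the lemmas.

\begin{proof}[Proof of Lemma \ref{lm:reduce}]
Put $\zeta_i=w_i(\overline X_i-\theta)$. These are independent centered normal variables with arbitrary positive variances, and $C_p$ misses $\theta$ when
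\[
\Big(\sum\zeta_i\Big)^2>\sum\zeta_i^2/a_i .
\]
This event is scale invariant. There is a unique common rescaling after which $\operatorname{Var}\zeta_i=a_iq_i/(1-q_i)$ with $q\in\mathcal K$, and the probability is then $F(q)$. Model (\ref{eq:lf}) corresponds to $q=p$.

Now let the variances range over the closed simplex. If all $a_i<1$, the quadratic form is nonzero on every nonzero coordinate subspace. It has no atom at zero, so the probability is continuous and attains its maximum. If the $a_i$ with positive variance sum to at most one, the probability is zero by Cauchy--Schwarz. Otherwise the same rescaling gives a point of $\mathcal K$. Hence $F$ attains its maximum.

\emph{An integral formula.} Apply the diagonalization in Proposition \ref{prop} with $(a_iq_i,q_i)$ in place of $(w_i,p_i)$. The form defining $F(q)$ has eigenvalues $1,-\lambda_1,\dots,-\lambda_{m-1}$, and $0\le\mu_j\le y$. If $W$ is its matrix, computing $\det\{I-(1+r)W\}$ by the rank-one determinant formula gives
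\[
\prod_j\{1+(1+r)\lambda_j\}=\frac{H(r)}{\prod_i(1-q_i)k_i},
\]
where
\[
H(r)=\sum a_iq_i(1-q_i)k_i=1-(1+r)\sum a_iq_i^2k_i .
\]
Dividing by the value at $r=0$, and then comparing coefficients of $r$, we get
\begin{equation}\label{eq:mu}
\prod_j(1+r\mu_j)=\frac h{\prod_ik_i},\qquad P-y\le\sum_j\mu_j=P-\sum\beta_iq_i^2\le P .
\end{equation}
By comparing degrees, at least two $\mu_j$ are positive when at least three $q_i$ are. Craig's formula \cite{Cr} can be written as
\[
\PP(Z_0^2>v)=\frac1\pi\int_0^\infty\frac{e^{-(1+r)v/2}}{(1+r)\sqrt r}\,dr .
\]
Taking $v=\sum\lambda_jZ_j^2$ and averaging gives
\begin{equation}\label{eq:F}
F(q)=\frac1\pi\int_0^\infty\frac{G(r)}{(1+r)\sqrt r}\,dr,\qquad G=\Big(\frac{\prod_i(1-q_i)k_i}H\Big)^{1/2}.
\end{equation}

\emph{Derivatives.} Move along a line in $\mathcal K$, and write its velocity at the current point as $\dot q_i=(1-q_i)\eta_i$. Then $\sum\beta_i\eta_i=0$. Put
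\begin{gather*}
U=\sum\eta_ik_i,\qquad V=\frac1h\sum\eta_i\beta_iq_ik_i(1+k_i),\\
D_i=k_i-(1-q_i)\Big(rk_i^2+\frac{2\beta_ik_i^3}h\Big).
\end{gather*}
The first two derivatives of $q_i^2k_i$ in $q_i$ are $q_ik_i(1+k_i)$ and $2k_i^3$. Hence, along the line,
\[
(\log G)'=-\frac{1+r}2(U-V),\qquad(\log G)''=-\frac{1+r}2\sum\eta_i^2D_i+\frac{(1+r)^2}2V^2 .
\]
With $C_0=G(0)/(2\pi)>0$, we obtain
\begin{align}
F'&=-C_0\ang{U-V}=-C_0\sum\beta_i\eta_i\Lambda_i,\label{eq:first}\\
F''&=C_0\Big\{-\sum\eta_i^2\ang{D_i}+\ang{(1+r)\big[\tfrac12(U-V)^2+V^2\big]}\Big\}.\label{eq:second}
\end{align}
Near a point with three positive coordinates, $U$ and $V$ are bounded and $G=O(1/(1+r))$. So (\ref{eq:first}) holds there, one-sidedly on the boundary. We use (\ref{eq:second}) only where all coordinates are positive, and there its integrands are bounded too.

Finally, if $q_i>0$, we may decrease $q_i$ and increase $q_j$ within $\mathcal K$. At a maximizer, (\ref{eq:first}) then gives $\Lambda_j\ge\Lambda_i$.
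\end{proof}

Write $E_jf=\ang{k_jf}/\ang{k_j}$ and $M(r)=\sum_l\mu_l/(1+r\mu_l)$. By (\ref{eq:mu}),
\begin{equation}\label{eq:M}
(P-y)k_y\le M\le P .
\end{equation}
Suppose $f(r)$ and $rf'(r)$ are bounded. The function $\sqrt r\,fk_j\prod_l(1+r\mu_l)^{-1/2}$ vanishes at $0$ and at $\infty$, and integrating its derivative gives
\begin{equation}\label{eq:ibp}
E_j\big[r(M+2q_jk_j)f\big]=E_j\big[f+2rf'\big].
\end{equation}

\begin{proof}[Proof of Lemma \ref{lm:pair}]
First let $q$ be any point with at least three positive coordinates, and let $q_i=y$. We have $k_j-k_y=(y-q_j)rk_jk_y$ and $q_jk_j(1+k_j)=(1-k_j^2)/r$. These give
\begin{equation}\label{eq:identity}
\frac{\beta_i(\Lambda_j-\Lambda_i)}{\ang{k_j}}=\frac{\beta_i}{\beta_j}-1+(y-q_j)\Gamma_j,\qquad
\Gamma_j=E_j\Big[rk_y+\frac{\beta_ik_y(k_y+k_j)}h\Big]>0 .
\end{equation}
Let $\rho=E_j[rk_y]$. By (\ref{eq:M}) and (\ref{eq:ibp}) with $f=1$, we have $(P-y)\rho\le1$. Also $k_y(k_y+k_j)/h\le1+k_y=2-yrk_y$. Therefore
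\begin{equation}\label{eq:Gamma}
\beta_i\le\frac1P\quad\Longrightarrow\quad\Gamma_j\le\rho+\frac{2-y\rho}P\le\frac3P .
\end{equation}

Now let $q$ be critical. If $q_j>0$, then $\Lambda_j=\Lambda_i$, so $\beta_i\le\beta_j$ by (\ref{eq:identity}). Thus $\beta_iP\le\sum\beta_jq_j=1$. For every $j$ the left side of (\ref{eq:identity}) is nonnegative, and (\ref{eq:Gamma}) gives (\ref{eq:pair}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:unique}]
Put $L=(1-x_0)/c$ and $\bar\beta=1/\{c(1-3\delta)\}$. Note that $\delta\le2/25$. By Lemma \ref{lm:pair}, all $\beta_i\le\bar\beta$ at $p$ and at $q$. The numerator of $\beta_i$ is affine and its denominator is concave, so this bound holds on the whole segment from $p$ to $q$. By convexity, so do the assumed bounds on $P$, $\Delta$ and $x$.

We show that $F''<0$ at every point of the half-open segment $[p,q)$ at which $F'=0$. Since $F'=0$ at $p$, it follows that $F'<0$ on the open segment, which proves the lemma.

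Fix such a point. Its coordinates are positive. Let $Ef=\ang{k_xf}/\ang{k_x}$, and put
\begin{gather*}
T=rk_x,\qquad d_i=q_i-x,\qquad S=\sum d_i\eta_i^2,\\
\gamma_i=\frac{k_i}{k_x}=\frac1{1+d_iT},\qquad\omega=(1+r)k_x=1+(1-x)T .
\end{gather*}
Note that $k_x/h\le k_x/k_y=1+\Delta T$. By (\ref{eq:second}), we must show that
\begin{equation}\label{eq:goal}
\sum\eta_i^2E\Big[\frac{D_i}{k_x}\Big]>E\Big[\omega\frac{V^2}{k_x^2}\Big]+\frac12E\Big[\omega\frac{(U-V)^2}{k_x^2}\Big].
\end{equation}

\emph{Moments of $T$.} Use (\ref{eq:ibp}) with $q_j=x$ and $f=T^s(1+\Delta T)$, for $s=0,1,2$. We have $r(M+2xk_x)\ge(P-\Delta)T/(1+\Delta T)$ and $r\,dT/dr\le T$. Hence
\begin{equation}\label{eq:moments}
ET^{s+1}\le\frac{2s+1}{P\{1-(2s+4)\delta\}}\,ET^s,\qquad s=0,1,2 .
\end{equation}
In particular, $E\omega\le2$ and $\bar\beta E(1+\Delta T)\le1/\{c(1-4\delta)\}$.

\emph{The left side of (\ref{eq:goal}).} We have
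\[
D_i/k_x\ge1-d_iT-(1-q_i)\{T+2\bar\beta(1+\Delta T)\}.
\]
Since $1-q_i\le cL-d_i$, this gives
\begin{equation}\label{eq:est1}
(1-4\delta)E[D_i/k_x]\ge1-4\delta-3L+\frac{2d_i}c\ge\frac{17}2\delta+\frac{2d_i}c .
\end{equation}

\emph{The term in $V$.} Because $\sum\beta_i\eta_i=0$, we can write $V=\sum\eta_i\beta_i(k_x^2-k_i^2)/(rh)$. Thus
\[
V/k_x=\sum\eta_i\beta_id_ie_i,\qquad e_i=k_i(k_x+k_i)/h .
\]
Here $e_i\le2k_i/h\le2(1+\Delta T)$, and so also $\sum\beta_id_ie_i\le2$. Cauchy--Schwarz gives $(V/k_x)^2\le4\bar\beta(1+\Delta T)S$. By (\ref{eq:moments}),
\[
E[\omega(1+\Delta T)]\le\frac{1-3\delta}{1-4\delta}\Big(1+\frac L{1-6\delta}\Big).
\]
Therefore
\begin{equation}\label{eq:est2}
(1-4\delta)E\Big[\omega\frac{V^2}{k_x^2}\Big]\le\frac Sc\Big(4+\frac{4L}{1-6\delta}\Big).
\end{equation}

\emph{The term in $U-V$.} Put $g_i=d_i\{T\gamma_i+\beta_i(e_i-2)\}$. Then $(U-V)/k_x+\sum\eta_ig_i$ does not depend on $r$. Since $F'=0$,
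\[
(U-V)/k_x=-\sum\eta_i(g_i-Eg_i).
\]
From $h\le k_x$ we get
\[
2-e_i\le2(1-k_i)+k_i(1-\gamma_i)\le(2q_i+d_i)T\gamma_i .
\]
The first condition in (\ref{eq:budget}) gives $\beta_i(2q_i+d_i)\le\bar\beta(2+\delta c)\le1$. Hence $g_i\ge0$. Also
\[
g_i\le d_iT(1+2\bar\beta\Delta)\le d_iT\,\frac{1-\delta}{1-3\delta}\le\frac{d_iT}{\sqrt{1-4\delta}} .
\]
As $g_i\ge0$, $\omega\ge1$ and $E\omega\le2$, we have $E[\omega(g_i-Eg_i)^2]\le E[\omega g_i^2]$. Now use Minkowski's inequality, the bound $(\sum|\eta_i|d_i)^2\le PS$, and (\ref{eq:moments}):
\begin{equation}\label{eq:est3}
\frac{1-4\delta}2E\Big[\omega\frac{(U-V)^2}{k_x^2}\Big]\le\frac{PS}2E[\omega T^2]\le\frac Sc\cdot\frac{3(1-8\delta+5L)}{2(1-4\delta)(1-6\delta)(1-8\delta)} .
\end{equation}

\emph{Conclusion.} We have $S/c\le\delta\sum\eta_i^2$. By (\ref{eq:est1})--(\ref{eq:est3}), inequality (\ref{eq:goal}) holds if
\[
\frac{4L}{1-6\delta}+\frac{3(1-8\delta+5L)}{2(1-4\delta)(1-6\delta)(1-8\delta)}<\frac{13}2 .
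\]
It suffices to check this at $3L=1-25\delta/2$, where it reduces to
\[
14-493\delta+5200\delta^2-8576\delta^3>0 .
\]
For $\delta\le2/25$, the left side is at least $14-493\delta+4500\delta^2$. This is positive, because $493^2=243049<252000=4\cdot14\cdot4500$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:exist}]
We take the $b_i>0$ as unknowns. Then $p_i=w_i/(w_i+b_i)$, $\phi_i=w_i/b_i$, and $\beta_i$ is proportional to $b_i$. For a small $b_*>0$, consider the region
\[
b_*\le b_1\le b_0,\qquad b_j=b_1+s_j(b_j^+-b_1),\quad0\le s_j\le1\quad(j\ge2).
\]
In case (i) take $b_j^+=\min\{b_1+w_1-w_j,\ b_1/(1-3w_1)\}$, and in case (ii) take $b_j^+=2b_1$.

In case (i), $a_j\le a_1\le1/3$ on this region. So $P\ge1/a_1\ge3$ and $p_1/P\le w_1$. In case (ii), every $q\in\mathcal K$ satisfies
\[
w_m(1-q_i)\le\sum a_j(1-q_j)=\sum b_j\le2mb_0\le w_m/10 .
\]
So $x\ge9/10$ throughout $\mathcal K$, and all $a_i<1$. In both cases $p_1$ is the largest coordinate of $p$, and $\beta_1$ is the smallest of the $\beta_j$. Hence $\beta_1\le1/P$, and (\ref{eq:Gamma}) applies.

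We check signs on the faces of the box with coordinates $(b_1,s_2,\dots,s_m)$. By (\ref{eq:identity}), $\Lambda_j-\Lambda_1$ has the sign of
\[
b_1/b_j-1+(p_1-p_j)\Gamma_j,\qquad\text{where }0<\Gamma_j\le3/P .
\]
This is nonnegative at $s_j=0$. At $s_j=1$ in case (i), the ratio $b_1/b_j$ equals either
\[
\frac{1-p_1}{1-p_j}\le1-(p_1-p_j)\qquad\text{or}\qquad1-3w_1\le1-\frac{3p_1}P .
\]
In case (ii) it equals $1/2$, while $3(p_1-p_j)/P\le1/9$. So the sign at $s_j=1$ is nonpositive.

At $b_1=b_*$, all $\phi_i$ are large, and $A(p)<\alpha$ if $b_*$ is small enough. At $b_1=b_0$,
\[
\sum\lambda_j=\sum(1-w_i)\phi_i\le\frac{1-\sum w_i^2}{b_0}\le t^2 .
\]
The function $\Psi(v)=\PP(Z_0^2>v)$ is convex and decreasing. So $A(p)=\E\Psi(\sum\lambda_jZ_j^2)$ does not increase when the $\lambda_j$ are replaced by their average, and $A(p)\ge\alpha$. The Poincar\'e--Miranda theorem now gives a common zero of $A(p)-\alpha$ and the $\Lambda_j-\Lambda_1$.
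\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose $p$ and $p'$ are both least favorable. By Proposition \ref{prop}, the nondegenerate indefinite forms $Q_p$ and $Q_{p'}$ have the same sign almost everywhere. They have the same null cone and are therefore proportional. Their off-diagonal coefficients agree, so $p=p'$.

It remains to prove existence. In each case we take $p$ from Lemma \ref{lm:exist}, and a critical maximizer $q$ of $F$ from Lemma \ref{lm:reduce}. We verify the bounds of Lemma \ref{lm:unique} for $p$ and $q$. That lemma then forces $q=p$, so $\max F=\alpha$ and $C_p$ is valid. Proposition \ref{prop} gives the remaining assertions.

\emph{Case (a).} Write $w=w_1$. Since $b_0\le1/z^2$, Lemma \ref{lm:exist}(i) applies. Put $c=1/a_1$ and $\kappa=1-3/c$. Then
\[
\kappa\ge1-3/z^2-3w\ge17w,\qquad\max_ip_i=p_1=cw,
\]
and $P\ge c>3$ throughout $\mathcal K$.

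First we bound $\Gamma_j$ from below at the point $p$. Let $\rho=E_j[rk_1]$. Formula (\ref{eq:ibp}) with $f=k_1$ gives $(P+2p_1)\rho\ge1-3p_1\rho$. Since $\beta_1P\le1$ and $\beta_1p_1\le w$, we get $\rho\ge\beta_1/(1+5w)$. Also $k_1(k_1+k_j)/h\ge2k_1^2\ge2-4p_1rk_1$. Thus
\[
\Gamma_j\ge2\beta_1+(1-4w)\rho\ge3\beta_1(1-3w).
\]
Moreover $\beta_1\ge a_1(1-p_1)=(1-p_1)/c$, and $3w\le p_1$. It follows that
\[
1-(1-p_j)\Gamma_j\le\kappa+\frac{3p_j+6p_1}c .
\]
At $p$, the left side of (\ref{eq:identity}) vanishes. Since $(p_1-p_j)(3p_j+6p_1)\le6p_1^2$, we obtain
\begin{equation}\label{eq:upper}
\frac{a_1}{a_j}-1=\frac{(p_1-p_j)\{1-(1-p_j)\Gamma_j\}}{1-p_1}\le\frac{\kappa(p_1-p_j)+6wp_1}{1-p_1}.
\end{equation}

Now let $y=q_i$ be the largest coordinate of $q$, and suppose $y>p_1$. Since $\sum a_jq_j=\sum a_jp_j$, there is a $j$ with $q_j\le p_j$. Lemma \ref{lm:pair} at $q$ gives
\[
\frac{a_1}{a_j}-1\ge\frac{a_i}{a_j}-1\ge\frac{(y-q_j)\{1-3(1-q_j)/P\}}{1-y}\ge\frac{\kappa(y-p_j)}{1-p_1}.
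\]
Comparing with (\ref{eq:upper}), we find
\[
y\le p_1\Big(1+\frac{6w}\kappa\Big)\le\frac{23}{289}\kappa c<\frac2{25}\kappa c .
\]
This bound also holds if $y\le p_1$. So Lemma \ref{lm:unique} applies with $\delta=2\kappa/25$ and $x_0=0$.

\emph{Case (b).} Here $m\ge4$, because $m>R_m>3$. Put $\varepsilon=w_1-w_m$ and $\kappa_m=1-3/R_m$. Since $1/R_m=b_0+1/m$ and $w_1\le1/m+\varepsilon$,
\[
1-3(w_1+b_0)\ge\kappa_m-3\varepsilon\ge\tfrac7{10}\kappa_m>0 .
\]
So Lemma \ref{lm:exist}(i) applies. Again put $c=1/a_1$ and $\kappa=1-3/c$. Then $P\ge c>3$ on $\mathcal K$, and $\varepsilon\le4\kappa/(7m)$. Also $a_1-a_j\le\varepsilon$, because $b_j\ge b_1$.

At any critical point, apply Lemma \ref{lm:pair} with $q_i=y$ and $q_j=x$:
\[
1-c\varepsilon\le\frac{a_j}{a_i}\le\frac{1-\Delta/(1-x)}{1-3\Delta/P}\le1-\Delta\Big(\frac1{1-x}-\frac3P\Big)\le1-\Delta(\kappa+x).
\]
Thus $d=\Delta/c$ satisfies $d(\kappa+x)\le\varepsilon$. In particular $d\le4/(7m)$, and so
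\[
x\ge P/m-\Delta\ge c(1/m-d)\ge3(1/m-d).
\]
Let $B=\kappa+3/m$, so that $B^2\ge12\kappa/m$. We have shown that
\[
d\le4B/21,\qquad d(B-3d)\le\varepsilon\le B^2/21 .
\]
The concave function $s(1-3s)$ exceeds $1/21$ on $[1/16,4/21]$. Hence $d<B/16$. Lemma \ref{lm:unique} applies with $\delta=B/16$ and $x_0=c(1/m-\delta)$. Indeed,
\[
\frac{3(1-x_0)}c+\frac{25}2\delta=1-B+\frac{31}2\delta<1,
\]
and then $\delta\le2/25$ and $c>3$ give $c(1-4\delta)\ge2$.

\emph{Case (c).} Use Lemma \ref{lm:exist}(ii), and then Lemma \ref{lm:unique} with $c=27/10$, $\delta=1/27$ and $x_0=9/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:length}]
For small $w=w_1$, case (a) applies. With $K=1/b_1$, Lemma \ref{lm:exist}(i) gives $\phi_i=Kw_i\{1+O(w)\}$. Hence $\max\lambda_j\le Kw$, $\sum\lambda_j=K\{1+O(w)\}$, and
\[
\sum\lambda_j^2=\sum(1-2w_i)\phi_i^2+\Big(\sum w_i\phi_i\Big)^2=K^2S_2\{1+O(w)\}.
\]
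Let $W=\sum\lambda_jZ_j^2$. Then $W/K\to1$ in probability, so $\E\Psi(W)=\alpha$ forces $K\to z^2$.

The third and fourth central moments of $W$ are $O(wS_2)$. Since $\Psi$ is bounded, and smooth near $z^2$, Taylor's formula gives
\[
\alpha=\Psi(\E W)+\Psi''(\E W)\sum\lambda_j^2+O(wS_2).
\]
In particular $K=z^2+O(w)$. Using $\Psi''(v)/\Psi'(v)=-(1+1/v)/2$, we obtain, with errors $O(wS_2)$,
\[
\sum\lambda_j=z^2+\tfrac12z^2(z^2+1)S_2,\qquad\sum\mu_j=\sum\lambda_j-z^4S_2,\qquad\nu=1-z^2S_2 .
\]
The same Taylor argument gives
\[
\E\Big(\sum\mu_jZ_j^2\Big)^{1/2}=\Big(\sum\mu_j\Big)^{1/2}\{1-S_2/4+O(wS_2)\}.
\]
Substituting in (\ref{eq:length}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Suppose that least favorable vectors exist along a sequence $N\to\infty$. The uniqueness argument above applies to any design, so each has the form $(p_1,\dots,p_1,p_m,p_m)$, with $m=l+2$. The $\lambda_j$ are $\phi_1$ with multiplicity $l-1$, together with $\phi_m$ and $2w_m\phi_1+(1-2w_m)\phi_m$. They are bounded because $A(p)=\alpha$. Pass to a subsequence with $\phi_1\to\phi$ and $\phi_m\to\phi'$. Then, with independent variables,
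\[
\PP(Z_0^2>\phi\chi^2_{l-1}+\phi'\chi^2_2)=\alpha .
\]
On the other hand, let the variances of the two small groups tend to zero in (\ref{eq:lf}), and then let $N\to\infty$. Validity gives $\PP(Z_0^2>\phi\chi^2_{l-1})\le\alpha$. Hence $\phi'=0$, so that $p_m\to0$ and $p_1\to\bar p=R_l/l$.

At the point $p$, we now have $\beta_1\to1/(l\bar p)$ and $h\to k=1/(1+r\bar p)$. The weight defining $\ang{\cdot}$ converges, with an integrable bound, to $r^{-1/2}k^{(l-1)/2}$. For the limiting weight, beta integrals give
\[
\frac{\ang k}{\ang1}=\frac{l-2}{l-1},\qquad\frac{\ang r}{\ang1}=\frac1{(l-4)\bar p},
\]
where the second ratio is infinite if $l=4$. It follows that $\Lambda_1\to(l-3)\bar p\ang1$. Since $p$ maximizes $F$, we have $\Lambda_m=\Lambda_1$, and so $\beta_m\to1/\{(l-3)\bar p\}$. By Fatou's lemma,
\[
\limsup\ang{D_m}\le\ang{1-r-\frac{2(1+r\bar p)}{(l-3)\bar p}}=\ang1\Big(1-\frac3{(l-4)\bar p}\Big)<0 .
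\]
In the direction $\eta=(0,\dots,0,1,-1)$ we have $U=V=0$. So (\ref{eq:second}) gives $F''>0$ for large $N$, which is impossible at a maximum.

For the consequences, we use the following part of the Bakirov--Sz\'ekely theorem \cite[Theorem 3.1 and Corollary 1]{Sz}. For $R\ge3$, the probability $\PP\{(\sum_1^lZ_i)^2>R\sum_1^lZ_i^2\}$ is nondecreasing in $l$. Its limit is $\Psi(R)$, so $R_l\le\max(3,z^2)$. If $\alpha\ge\alpha_*$, every $l\ge4$ therefore satisfies the hypothesis. If $\alpha<\alpha_*$, put $\kappa=1-3/z^2$ and $l=\lceil4/\kappa\rceil-1\ge4$. Then $(1-4/l)z^2<3$, while $w_1<1/l\le\kappa/3$.
\end{proof}

\section{Extensions}\label{sec:ext}

The proofs of Theorems \ref{thm:main} and \ref{thm:length} never use the fact that the $n_i$ are integers. This gives two further applications.

\subsubsection*{Situation 1}

Suppose we expect $\Sigma_i=\sigma^2\Omega_i$ for known matrices $\Omega_i$, for example from a guessed intraclass correlation. We want the shortest interval under this guess, subject to validity if the guess is wrong. Replace $n_i$ by $\one^T\Omega_i^{-1}\one$, and $\overline X_i$ by the generalized least squares mean of group $i$. With $\Omega_i$ in place of $I$ in (\ref{eq:lf}), Proposition \ref{prop} and both theorems hold unchanged.

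\subsubsection*{Situation 2}

Suppose that $X_i=\theta v_i+\text{error}$, where $v_i$ is a known nonzero vector and the errors are as in (\ref{eq:model}). Replace $\one$ by $v_i$, $n_i$ by $|v_i|^2$, and $\overline X_i$ by $v_i^TX_i/|v_i|^2$. For groups of size one, this is regression through the origin with arbitrary heteroskedasticity, and the $w_i$ are the leverages. When they satisfy (a), Theorem \ref{thm:main} gives the heteroskedasticity-robust interval with the smallest expected length under homoskedasticity.

\section{Numerical Illustrations}\label{sec:num}

Table \ref{tab} evaluates conditions (a) and (b) from normal and $t$ quantiles. The entries are rounded down, and no simulation is involved.

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & (a): largest share & \multicolumn{3}{c|}{(b): range of sizes / mean size}\\ \cline{3-5}
$1-\alpha$ & of the sample & $m=5$ & $m=10$ & $m=20$\\ \hline
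0.95 & 1.09\% & 3.5\% & 6.8\% & 7.9\%\\ \hline
0.99 & 2.73\% & 11.4\% & 17.7\% & 20.0\%\\ \hline
\end{tabular}
\caption{Largest values allowed by Theorem \ref{thm:main}}\label{tab}
\end{table}

As an example, let half of the groups be nine times as large as the other half. At the 95\% level, (a) holds for every even $m\ge166$. By Theorem \ref{thm:length}, as $m\to\infty$ the ratio of the expected length of (\ref{eq:m-case}) to the optimal length is asymptotic to
\[
\frac1m\Big(\sum_i\frac1{w_i}\Big)^{1/2}=\frac53 .
\]

\section{Discussion}\label{sec:disc}

Under the conditions of Theorem \ref{thm:main}, formula (\ref{eq:length}) is the exact price of protection against unknown dependence within groups. The whole price is due to the single equicorrelated model (\ref{eq:lf}). The best interval that is valid under this one model is automatically valid under all the others.

A simpler valid interval is obtained by applying the Bakirov--Sz\'ekely theorem to the variables $n_i(\overline X_i-\theta)$, which amounts to taking $p_i=R_mw_i$. It agrees with the optimum to first order as $w_1\to0$, so the numerical gain over it is small when all groups are small. Theorem \ref{thm:main} supplies the exact minimum against which it, and any other valid procedure, can be measured.

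We have not solved (\ref{eq:problem}) for every design and level. Conditions (b) and (c) are conservative, and a few groups of very different sizes at the 95\% level are not covered. Theorem \ref{thm:sharp} shows that for some such designs no model of the form (\ref{eq:lf}) is least favorable. We expect that a mixture of covariance structures is needed there.

\begin{thebibliography}{99}
\bibitem{ZF} Y. Zhang and X. Fang. On the lengths of $t$-based confidence intervals. arXiv:1812.03214, 2018.
\bibitem{BS} N. K. Bakirov and G. J. Sz\'ekely. Student's $t$-test for Gaussian scale mixtures. \emph{Journal of Mathematical Sciences}, 139:6497--6505, 2006.
\bibitem{Sz} G. J. Sz\'ekely. Student's $t$-test for scale mixture errors. \emph{IMS Lecture Notes--Monograph Series}, 49:9--15, 2006.
\bibitem{IM} R. Ibragimov and U. K. M\"uller. $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business \& Economic Statistics}, 28:453--468, 2010.
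\bibitem{PP} B. M. P\"otscher and D. Preinerstorfer. Valid heteroskedasticity robust testing. MPRA Paper 115483, 2022.
\bibitem{Ha} B. E. Hansen. Jackknife standard errors for clustered regression. Manuscript, University of Wisconsin, 2025.
\bibitem{HL} S. He and H. Lam. Statistically optimal uncertainty quantification for expensive black-box models. arXiv:2408.05887, 2024.
\bibitem{WL} X. Wang and C. Liu. Revisiting the Behrens--Fisher problem: validity-first optimality. arXiv:2606.07847, 2026.
\bibitem{EMW} G. Elliott, U. K. M\"uller and M. W. Watson. Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \emph{Econometrica}, 83:771--811, 2015.
\bibitem{Pr} J. W. Pratt. Length of confidence intervals. \emph{Journal of the American Statistical Association}, 56:549--567, 1961.
\bibitem{LS} E. L. Lehmann and C. Stein. Most powerful tests of composite hypotheses. I. Normal distributions. \emph{Annals of Mathematical Statistics}, 19:495--516, 1948.
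\bibitem{Cr} J. W. Craig. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \emph{Proceedings of IEEE MILCOM}, 571--575, 1991.
\end{thebibliography}
\end{document}
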